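# The Computational Price of Noise in Proper On-line Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from equivalence queries when a fraction $r$ of the counterexamples may be false and all hypotheses must belong to the target class. The known general methods for making a learner tolerate a constant $r$ can take time exponential in its noise-free mistake bound $M$. We show that this cost is never necessary. If a class can be learned at noise rate $r$ at all, even with unlimited computation, then every noise-free learner for it can be converted into one that tolerates this rate, with overhead $\exp(O_r(\log^5 M))$. The conversion is deterministic and uses the given learner as a black box. For $r\ge 1/3$ the overhead is polynomial. For every $0<r<1/3$ polynomial overhead is impossible, assuming that learning parity with noise is hard. We also obtain quasi-polynomial agnostic on-line learners for the same classes.

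## 1 Introduction

We work in the noisy version, due to Auer [Aue93], of the equivalence query model [Ang88]. Let $X$ be finite and let $\mathcal T\subseteq 2^X$ be a class of at least two *concepts*. An *example* is an element $z=(x,y)$ of $X\times\{0,1\}$, and its negation is $\bar z=(x,1-y)$. A set $H\subseteq X$ *satisfies* $z$ if its indicator function has value $y$ at $x$. Otherwise it *violates* $z$.

The learner proposes hypotheses, and an adversary answers each with a counterexample (CE), that is, an example which the hypothesis violates. A CE is *noisy* if the target $T\in\mathcal T$ violates it too. Learners are deterministic. A learner is *proper* if its hypotheses lie in $\mathcal T$, whatever CEs it receives.

**Definition 1.1 (Learning complexity [Aue93])** *$\mathrm{LC}_{\mathcal A}(\mathcal T,r)$ is the supremum of all $Q$ such that, for some target in $\mathcal T$, the learner $\mathcal A$ can be given $Q$ CEs of which at most $rQ$ are noisy. Its minimum over all proper learners is $\mathrm{LC}(\mathcal T,r)$.*

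**Definition 1.2 (Learning time)** *$\mathcal A$ learns $\mathcal T$ at noise rate $r$ in time $t$ if $\mathrm{LC}_{\mathcal A}(\mathcal T,r)\le t$, and each hypothesis can be computed, and evaluated at a point, in $t$ steps.*

A family of classes is indexed by strings. The learner receives the index, and time is measured in terms of its length $n$. Quasi-polynomial means $\exp(\log^{O(1)}n)$.

Auer proved that $d$-dimensional rectangles, $d\ge2$, are properly learnable exactly when $r<1/(d+1)$. His efficient algorithm needed $r<1/(2d+1)$, and he suggested that efficiency has to be traded against noise tolerance. We consider this question for arbitrary classes. *If a class is efficiently learnable without noise, and learnable in principle at rate $r$, is it efficiently learnable at rate $r$?* We answer it for every fixed $r$.

## 2 The maximal tolerable fraction of noise

A set of examples is *consistent* if some concept satisfies all its members. Otherwise it is a *conflict*.

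**Definition 2.1** *The Helly number $K(\mathcal T)\ge2$ is the largest size of an inclusion-minimal conflict.*

This parameter is also known as the strong consistency dimension [BCGS02] and the dual Helly number [BHMZ20]. It determines what is possible when computation is free.

**Theorem 2.2** *Let $K=K(\mathcal T)$. If $r\ge1/K$ then $\mathrm{LC}(\mathcal T,r)=\infty$. If $r<1/K$ then*
$$\mathrm{LC}(\mathcal T,r)\le \frac{4K\ln|\mathcal T|}{(1-rK)^2}.$$

We regard this theorem as background. Its proof (Section 8) combines the adversary of [Aue93], the weighted majority algorithm [LW94], and the choice of hypotheses in [BCGS02, HLM21].

Solution sets of 2-CNF formulas have Helly number 2. The convex subsets of a finite set in $\mathbf R^d$ have Helly number at most $d+2$. Taking products of classes on disjoint domains does not increase the largest Helly number. In particular, a class with bounded Helly number can have VC dimension as large as its mistake bound.

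## 3 Efficient learning

From now on $K\ge2$ is fixed, and the constants in Theorems 3.1 and 3.4 and in Sections 4–6 depend only on $K$. We are given a number $M$ and a proper learner $\mathcal A$ with $\mathrm{LC}_{\mathcal A}(\mathcal T,0)\le M$. We have no other access to $\mathcal T$. Running $\mathcal A$ on at most $M$ CEs, or evaluating one of its hypotheses, counts as one step.

**Theorem 3.1** *Let $K(\mathcal T)\le K$ and $\delta=1/K-r>0$. The algorithm ROB of Section 6 learns $\mathcal T$ properly at noise rate $r$ in time*
$$\exp\big(O(\log^5(M/\delta))\big).$$
*If $K=2$, the time is $(M/\delta)^{O(1)}$.*

The polynomial bound does not extend to $K=3$, under the LPN assumption stated in Section 7.

**Theorem 3.2** *Under the LPN assumption there is a family of classes with Helly number at most 3 such that:*

1. *without noise it is properly learnable in polynomial time;*
2. *for each fixed $r<1/3$ it is properly learnable from polynomially many CEs;*
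3. *for no fixed $r>0$ is it learnable in polynomial time, even with arbitrary hypotheses.*

**Corollary 3.3** *Fix $0<r<1/2$. A family is properly learnable at noise rate $r$ in quasi-polynomial time if and only if it is properly learnable without noise in quasi-polynomial time and all its Helly numbers are less than $1/r$. The same equivalence for polynomial time is true if $r\ge1/3$. Under the LPN assumption it is false if $r<1/3$.*

This follows from the three theorems, with $K$ the largest integer below $1/r$.

The main step toward Theorem 3.1 concerns on-line prediction. In each round a predictor announces a function $p:X\to[0,1]$ and then receives a list of at most $\Lambda$ examples. Its *loss* on $(x,y)$ is $|p(x)-y|$. The case $\Lambda=1$ is agnostic on-line learning [BPS09].

**Theorem 3.4** *Let $K(\mathcal T)\le K$ and $0<\varepsilon\le1/2$. On any rounds containing $q$ examples in all, and for every $T\in\mathcal T$, the total loss of the algorithm PRED of Section 5 is at most*
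$$\#\{\text{examples violated by }T\}+3\varepsilon q+F.$$
*Both $F$ and the number of steps needed to update or evaluate $p$ are $\exp(O(\log^5(M\Lambda/\varepsilon)))$. If $K=2$, they are $(M\Lambda/\varepsilon)^{O(1)}$.*

For comparison, restarting $\mathcal A$ after every $M+1$ CEs is efficient, but guarantees success only for $r<1/(M+1)$. The conversions of [CFHW96, AL99, BPS09] tolerate constant noise, but vote over exponentially many copies of $\mathcal A$. Attias, Hanneke and Ramaswami [AHR26] reduced the number of copies after $q$ examples to $O(q^{\mathrm{VC}(\mathcal T)})$. This bound can be exponential in $M$ even when $K=2$. Auer and Cesa-Bianchi [AC98] made the closure algorithm for intersection-closed classes robust. Their bound contains the noise-free mistake bound of that particular algorithm, which can be exponentially larger than $M$.

**Remark 3.5** Properness is essential in Corollary 3.3. With arbitrary hypotheses, parities are learnable at every rate below $1/2$, and they are efficiently learnable without noise. A quasi-polynomial conversion for that setting would learn noisy parities in quasi-polynomial time.

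The proof has three parts. A bounded Helly number lets us compute small partitions on which all concepts are nearly constant (Section 4). With these partitions, quasi-polynomially many copies of $\mathcal A$ suffice for prediction (Section 5). Finally, $\mathcal A$ turns the predictions into proper hypotheses (Section 6).

## 4 Consequences of a bounded Helly number

A *run* is a sequence of examples $z_1,\dots,z_m$ such that $\mathcal A(z_1,\dots,z_{i-1})$ violates $z_i$ for each $i$.

**Proposition 4.1**

*(a) Every run of length $M+1$ is a conflict.*

*(b) Given a set $S$ of examples, in $O(M(|S|+1))$ steps we can find a concept satisfying $S$ or decide that $S$ is a conflict.*

*(c) Any $M+1$ examples, not necessarily distinct, can be made into a conflict by negating some of them.*

**Proof.** Part (a) is the mistake bound. For (b), feed $\mathcal A$ violated members of $S$ until there is none or the run has length $M+1$. For (c), choose the signs one at a time so that a run results. □

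### 4.1 Counting cells

A list of concepts divides $X$ into *cells*: two points lie in the same cell if they belong to the same members of the list. Put $D=\lceil 2^KK\ln(2M+2)\rceil$.

**Lemma 4.2** *A list of $N$ concepts has at most $(N+1)^D$ cells.*

**Proof.** Otherwise the Sauer–Shelah lemma gives $D+1$ concepts for which all $2^{D+1}$ membership patterns occur. Draw $M+1$ patterns independently and uniformly, and take points $x_1,\dots,x_{M+1}$ with these patterns.

There are at most $(2M+2)^K$ ways to label between one and $K$ of the indices. Each labeling is matched by none of the $D+1$ concepts with probability at most
$$(1-2^{-K})^{D+1}<(2M+2)^{-K}.$$
So for some outcome all these labelings are consistent. As $K(\mathcal T)\le K$, every labeling of $x_1,\dots,x_{M+1}$ is then consistent, contradicting Proposition 4.1(c). □

We say that $z$ *implies* $z'$ if every concept satisfying $z$ satisfies $z'$. Chains and antichains of examples refer to this preorder.

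**Lemma 4.3** *Let $K=2$. If one concept satisfies all members of an antichain and another violates all of them, then the antichain has at most $M$ members. A list of $N\ge1$ concepts has at most $2MN^2$ cells.*

**Proof.** For any two members of such an antichain, all four choices of signs are consistent. Since $K=2$, all choices of signs for the whole antichain are consistent, and Proposition 4.1(c) applies.

Now take concepts $H_1,\dots,H_N$. By Dilworth's theorem, for each $i>1$ the examples satisfied by $H_1$ and violated by $H_i$ are covered by $M$ chains. Along a chain, the set of $H_j$ satisfying the example takes at most $N$ values. This set and the label of the example determine the cell of its point. Adding the two cells on which all $H_j$ agree gives at most $2+2MN(N-1)\le 2MN^2$. □

### 4.2 Forcing

A *pair* is an ordered pair $(x,x')$ of points. Its first and second examples are $(x,1)$ and $(x',0)$. A concept *separates* the pair if it satisfies both.

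For tuples $u,v$ of examples, $u$ *forces* $v$ if every concept satisfying all entries of $u$ satisfies at least one entry of $v$. Forcing between tuples of pairs is defined in the same way, with separation in place of satisfaction. Put
$$L=K+K^2,\qquad \theta=(M+1+2K)^{-2K}.$$

**Lemma 4.4** *Let $\nu$ be any distribution on pairs. If $u\sim\nu^L$ and $v\sim\nu^{K^2}$ are independent, then $u$ forces $v$ with probability at least $\theta^{(2K+1)^K}$.*

**Proof.** We first show:

$(*)$ Under any distribution on examples, $K$ independent examples force $K$ further independent examples with probability at least $\theta$.

Draw $M+1+2K$ examples. By Proposition 4.1(c) and the Helly number, there are disjoint $I,I'\subseteq\{1,\dots,M+1\}$ with $|I|+|I'|\le K$ such that $\{z_i:i\in I\}\cup\{\bar z_i:i\in I'\}$ is a conflict. Thus $z_I$ forces $z_{I'}$. This remains true when the last $2K$ indices are used to enlarge $I$ and $I'$ to disjoint sets of size $K$. There are at most $1/\theta$ choices of these sets, and all have the same probability of forcing. This proves $(*)$.

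We pass to pairs by substituting one entry at a time, a device from Ramsey theory [APS01]. Let $u^0$ and $u^j,v^j$ $(1\le j\le K)$ be drawn from $\nu^K$, and let $w_1,\dots,w_K$ be drawn from $\nu$, all independently. For $0\le i\le K$ let $\mathcal E_i$ be the event that:

- for every $1\le j\le i$, the second examples of $u^j$ force the second examples of $v^j$;
- for all choices of entries $e_1\in v^1,\dots,e_i\in v^i$, the first examples of $u^0$ force the first examples of $(e_1,\dots,e_i,w_{i+1},\dots,w_K)$.

By $(*)$, $\Pr[\mathcal E_0]\ge\theta$. Fix all variables occurring in $\mathcal E_{i-1}$ except $w_i$, and let $S$ be the set of values of $w_i$ for which $\mathcal E_{i-1}$ holds. Then $\mathcal E_i$ holds whenever all entries of $u^i,v^i$ lie in $S$ and the first condition holds for $j=i$. By $(*)$, applied to the second examples of $\nu$ conditioned on $S$, this has probability at least $\theta\,\nu(S)^{2K}$. Jensen's inequality gives
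$$\Pr[\mathcal E_i]\ge\theta\,\Pr[\mathcal E_{i-1}]^{2K},$$
and hence $\Pr[\mathcal E_K]\ge\theta^{(2K+1)^K}$.

Suppose that $\mathcal E_K$ holds and a concept separates all entries of $u^0,\dots,u^K$. For each $j$ it satisfies the second example of some $e_j\in v^j$. It also satisfies the first example of one of $e_1,\dots,e_K$, and so separates that pair. Therefore $(u^0,\dots,u^K)$ forces $(v^1,\dots,v^K)$. □

Given a distribution on pairs, call a concept *$\varepsilon$-dense* if it separates a random pair with probability at least $\varepsilon$.

**Lemma 4.5** *There is a constant $a$ with the following property. Let $\nu$ be an explicitly given distribution on a set $E$ of pairs, let $0<\varepsilon\le1/2$, and put $\tau=(\varepsilon/M)^a$. In polynomially many steps we can compute:*

*(a) a concept which is $\tau$-dense, provided that some concept is $\varepsilon$-dense;*

*(b) a set $E'\subseteq E$ with $|E'|\le\tau^{-1}\ln(2|E|)$ such that every $\varepsilon$-dense concept separates a member of $E'$.*

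**Proof.** Put $\tau_0=\varepsilon^{K^2}\theta^{(2K+1)^K}$. Call $u\in E^L$ *strong* if it forces $v\sim\nu^{K^2}$ with probability at least $\tau_0$. If $T$ is $\varepsilon$-dense, apply Lemma 4.4 to $\nu$ conditioned on the pairs separated by $T$. By averaging, $T$ separates all entries of some strong tuple.

For (a), use Proposition 4.1(b) to find, for each $u\in E^L$, a concept separating all its entries if there is one. Return the densest concept found, or any concept if none was found. By the union bound, a concept separating all entries of a strong tuple is $\tau_0/K^2$-dense.

For (b), forcing can be decided with $2^{K^2}$ consistency tests, one for each way of negating one example from every entry of $v$. So we can list the strong tuples. Choose tuples $v$ greedily until each strong tuple forces a chosen one, and let $E'$ consist of their entries. By averaging, each choice handles at least a fraction $\tau_0$ of the remaining strong tuples. Hence $|E'|\le K^2(1+L\tau_0^{-1}\ln|E|)$.

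Since $\varepsilon/M\le1/2$, both claims hold for a sufficiently large $a$. □

### 4.3 Partitions on which all concepts are nearly constant

Let $Y$ be a list of points divided into cells, and let $T$ be a concept. An entry of $Y$ is *exceptional* for $T$ if its label under $T$ differs from the majority label among the entries in its cell. Ties go to the label 0.

The existence of partitions with few exceptional entries is familiar for set systems of small dimension [CW89, LS10]. We need to compute one without being able to optimize over $\mathcal T$.

**Lemma 4.6** *Given $Y$ and $0<\gamma\le1/2$, in $\mathrm{poly}(|Y|,M/\gamma)$ steps we can compute a list of $(M/\gamma)^{O(1)}$ concepts in whose cells every concept has at most $\gamma|Y|$ exceptional entries.*

**Proof.** Assume that $Y$ is nonempty, and start with the empty list. Let $\nu$ choose $x$ uniformly from $Y$ and $x'$ uniformly from the entries in the cell of $x$. Suppose cell $C$ contains a fraction $w_C$ of $Y$, and $T$ contains a fraction $p_C$ of these entries. Then $T$ has density $\sum_C w_Cp_C(1-p_C)$. If $T$ has more than $\gamma|Y|$ exceptional entries, this is at least $\gamma/2$.

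Apply Lemma 4.5(a) with $\varepsilon=\gamma/2$. If the returned concept is not $\tau$-dense, we are done. Otherwise add it to the list and repeat.

The binary entropy of $p$, in nats, is at least $p(1-p)$. So each addition raises the entropy of the cell of a random entry by at least $\tau$. After $N$ additions Lemma 4.2 gives $N\tau\le D\ln(N+1)\le D\sqrt N$, that is, $N\le(D/\tau)^2$. □

## 5 The algorithm PRED (Proof of Theorem 3.4)

PRED keeps a list of concepts and learns one label for each of its cells. A concept can do much better only by separating many pairs within cells. The following game shows how to choose the lists so that this rarely happens.

**The pair game.** There are $R$ moves. In move $i$ the player announces a nonempty list of at most $N$ concepts. The opponent replies with a set $E_i$ of at most $\ell$ pairs, none of which is separated by a member of that list. The player wins if, for every $T\in\mathcal T$, there are at most $\varepsilon R$ moves $i$ in which $T$ separates a member of $E_i$.

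**Lemma 5.1** *For $\ell\ge M/\varepsilon$ the player has a winning strategy in which $R$, $N$ and the number of steps are $\exp(O(\log^4\ell))$. If $K=2$, they are $\ell^{O(1)}$.*

Let $Z=(N+1)^D$, or $Z=2MN^2$ if $K=2$, so that each announced list has at most $Z$ cells. Put $B=\lceil Z\Lambda/\varepsilon^2\rceil$. Whenever $\ell\ge M\Lambda/\varepsilon$ we have $\ln(2B)=O(\log^5\ell)$. We can therefore take $\ell$ to be a sufficiently large constant power of $\lceil M\Lambda/\varepsilon\rceil$ and obtain
$$(M/\varepsilon)^a\ln(2B)\le\ell. \tag{5.1}$$

**Algorithm PRED:**

The rounds are grouped into *batches*. A batch ends with the first round that brings its number of examples to at least $B$, so it has at most $2B$ examples. Each batch is one move of the pair game. After $R$ batches a new game begins.

*Start of a batch*

- Compute the player's list. Each of its cells $C$ starts with the value $p_C=1/2$. Only cells that are encountered need to be stored.

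*A round*

- Announce $p(x)=p_C$ for $x\in C$.
- Let $g_C$ be the number of negative minus the number of positive examples received in $C$. Replace $p_C$ by the point of $[0,1]$ nearest to $p_C-(\varepsilon/\Lambda)g_C$.

*End of a batch*

- In each cell, match as many positive examples of the batch as possible with distinct negative ones. Let $E$ be the resulting list of pairs.
- Apply Lemma 4.5(b) to the uniform distribution on this list, and use $E'$ as the opponent's reply. If $E$ is empty, the reply is empty.

The reply is legal. Its size is at most $\ell$ by (5.1), since $|E|\le B$, and the two points of each pair share a cell.

### 5.1 Analysis

Within a batch we use the usual analysis of on-line gradient descent [Zin03]. Let $\eta=\varepsilon/\Lambda$ and fix a label $y_C\in\{0,1\}$ for each cell. In one round, the loss in $C$ exceeds the number of errors of $y_C$ by $g_C(p_C-y_C)$. If $p'_C$ is the updated value, then
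$$g_C(p_C-y_C)\le\frac{(p_C-y_C)^2-(p'_C-y_C)^2}{2\eta}+\frac\eta2g_C^2 .$$
Over a complete batch of $B'\ge B$ examples, these terms sum to at most $Z/(8\eta)+\eta\Lambda B'/2\le\varepsilon B'$. The best labels make exactly $|E|$ errors. So the loss in the batch is at most $|E|+\varepsilon B'$.

Suppose $T$ separates $s$ entries of $E$. Then it violates at least $|E|-s$ examples of the batch, and the loss exceeds its number of errors by at most $\varepsilon B'+s$.

Always $s\le B$. If $s>\varepsilon B$, then $T$ is $\varepsilon$-dense and separates a member of $E'$. By Lemma 5.1 this happens in at most $\varepsilon R$ batches of a game. The values of $s$ in a complete game therefore sum to at most $2\varepsilon BR$, and the excess loss in that game is at most $3\varepsilon$ times its number of examples. An unfinished game contributes at most $F=2BR$. This proves Theorem 3.4, given Lemma 5.1. □

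### 5.2 Proof of Lemma 5.1 for general $K$

Put $J=\lceil\log_2(M+1)\rceil$ and $\gamma=\varepsilon/(2^{J+2}J\ell)$. By Lemma 4.2, the lists produced by Lemma 4.6 for this $\gamma$ have at most $P=\exp(O(\log^2\ell))$ cells, regardless of $|Y|$. Put
$$b=\lceil 2J\ell P^2/\varepsilon\rceil,\qquad R=b^J=\exp(O(\log^3\ell)).$$
For $0\le j\le J$, divide the moves into consecutive *$j$-windows* of $b^j$ moves each. Pairs from different moves are treated as distinct.

The player assembles the pairs into *blocks* by repeated doubling, as in the logarithmic method of [BS80]. Every pair is a 0-block. When a $j$-window with $j\ge1$ ends, and its subwindows have been processed, the player does the following.

1. Apply Lemma 4.6 to the list of the at most $2\ell b^j$ points occurring in the pairs of this window.
2. Define the *type* of a $(j-1)$-block in the window to be the ordered pair of cells containing the points of its first pair.
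3. While there are two unused $(j-1)$-blocks of the same type from different $(j-1)$-windows, concatenate them into a $j$-block, the earlier one first.

To a sequence $s$ of pairs we assign a concept $h(s)$. Start $\mathcal A$ on the empty run and go through $s$. Whenever the current hypothesis fails to separate the current pair and the run is shorter than $M$, append the first violated example of that pair. Let $h(s)$ be the final hypothesis.

In each move the player announces $h(s)$ for every concatenation $s$ of at most $J$ blocks formed so far, including the empty one. There are at most $2\ell R$ blocks, so
$$N\le(2\ell R+1)^J=\exp(O(\log^4\ell)).$$
The number of steps obeys a bound of the same form.

**Proposition 5.2** *No concept separates all pairs of a $J$-block.*

**Proof.** Let the block be $e_1,\dots,e_{2^J}$, and fix $t$. Descend from the whole block to $e_t$, collecting the first half whenever $e_t$ lies in the second half. This writes $e_1,\dots,e_{t-1}$ as a concatenation of at most $J$ blocks. Each of them was formed in a window that ended before the move containing $e_t$.

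Thus $h(e_1,\dots,e_{t-1})$ was announced in that move, and it does not separate $e_t$. Consequently $e_1,\dots,e_{M+1}$ each contribute one example to a run of length $M+1$, which is a conflict. □

**Proposition 5.3** *Every concept $T$ separates at most $\varepsilon R$ of the pairs played.*

**Proof.** After step 3, the unused blocks of any one type all come from a single $(j-1)$-window. So the unused blocks of a $j$-window contain at most $P^2\ell b^{j-1}$ pairs. Summing over windows and levels, at most $JP^2\ell R/b\le\varepsilon R/2$ pairs lie outside the $J$-blocks.

Call a pair exceptional if, in some window, one of its two entries in the list of step 1 is exceptional for $T$. There are at most $2\gamma\ell RJ$ such pairs. The $J$-blocks containing them have at most $2^{J+1}\gamma\ell RJ=\varepsilon R/2$ pairs in all.

Consider any other $J$-block. Whenever two of its subblocks were joined, $T$ gave corresponding points of their first pairs the same label. So $T$ separates both first pairs or neither. By induction on the level, $T$ separates all pairs of the block or none. Proposition 5.2 excludes the first case. □

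Hence the player wins.

### 5.3 Proof of Lemma 5.1 for $K=2$

Put $n=(M+1)(2M+1)+1$ and $R=\lceil n^9/\varepsilon\rceil$. The player keeps a growing collection of runs, initially just the empty run, and announces their hypotheses.

After a move, the *candidates* are the runs in the collection and the runs obtained by appending one example of that move to one of them. For every consistent set $\{z,z'\}$ of examples seen so far, the player adds a longest candidate each of whose entries is implied by $z$ or by $z'$. Such a run is consistent, so it has length at most $M$. The collection has at most $1+R(2\ell R)^2=\ell^{O(1)}$ members.

Any sequence of $n^3$ examples has a subsequence of length $n$ of one of three kinds: later entries imply earlier ones, earlier entries imply later ones, or the entries form an antichain. This follows by applying the chain–antichain bound to the two partial orders on positions defined by the first two kinds.

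Suppose that $T$ separates pairs from $n^9$ different moves. Applying the observation twice, we obtain pairs $e_1,\dots,e_n$ separated by $T$, in order of play, whose first examples $z_t$ are of one of the three kinds, and likewise their second examples $z'_t$.

Let $\zeta_t=z_t$ for the first kind and $\zeta_t=z_1$ otherwise. Then $\zeta_{t+1}$ implies $\zeta_t$. Except in the antichain case, $\zeta_t$ also implies $z_t$. Define $\zeta'_t$ similarly. Call a run *$t$-admissible* if each entry is implied by $\zeta_t$ or $\zeta'_t$. Such a run is satisfied by $T$ and remains admissible when $t$ increases.

Suppose that after the move of $e_t$ the collection contains a $t$-admissible run $\sigma$. Its hypothesis separates none of the next $2M+1$ pairs $e_{t'}$. By Lemma 4.3 it violates at most $M$ examples in each of the at most two antichains. So for one of these $t'$ it violates an example of $e_{t'}$ that is implied by $\zeta_{t'}$ or $\zeta'_{t'}$. After that move the collection contains a $t'$-admissible run longer than $\sigma$.

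Starting from the empty run at $t=1$ and repeating this $M+1$ times gives a consistent run of length at least $M+1$, a contradiction. So $T$ separates pairs in fewer than $n^9\le\varepsilon R$ moves. □

## 6 The algorithm ROB (Proof of Theorem 3.1)

We would like to propose a concept satisfying all examples on which PRED has small loss. We cannot list these examples, so we let $\mathcal A$ search for such a concept while $p$ is held fixed. If the search uncovers a conflict, we use the conflict to train PRED. Updating a predictor on a small conflict among its confident predictions is an idea from [HLM21].

Put
$$\rho=r+\frac\delta2=\frac1K-\frac\delta2,\qquad \Delta=\Big\lceil\frac{8(M+1)}\delta\Big\rceil,\qquad \Lambda=(K+1)\Delta,\qquad \varepsilon=\frac{\delta}{24(K+1)}.$$

**Algorithm ROB:** Run PRED with these $\Lambda$ and $\varepsilon$. In each of its rounds:

1. Start with an empty run $\sigma$ and an empty list $S$.
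2. Propose $\mathcal A(\sigma)$ and receive a CE $z$. If the loss of $p$ on $z$ is at least $\rho$, append $z$ to $S$. Otherwise append it to $\sigma$. Repeat until $|S|=\Delta$ or $|\sigma|=M+1$.
3. If $|\sigma|=M+1$, reduce $\sigma$ to a minimal conflict $C$ using Proposition 4.1(b). Append to $S$ exactly $\Delta$ copies of $\bar z$ for each $z\in C$.
4. Give $S$ to PRED.

All hypotheses are proper, and $|S|\le\Lambda$.

### 6.1 Analysis

Consider $Q$ CEs of which at most $rQ$ are noisy for the target $T$. Let $n$ rounds be complete, and let $q_0$ be the number of CEs put into $S$ in step 2 of these rounds. Then
$$Q\le q_0+n(M+1)+M+\Delta .$$
The *excess* of a list of examples is the loss of PRED on it minus the number of its entries violated by $T$. The $q_0$ CEs have excess at least
$$\rho q_0-rQ\ \ge\ \frac\delta2q_0-n(M+1)-2\Delta .$$

In step 3, $T$ violates some member of $C$, so it violates at most $|C|-1$ of the negations. The total loss on the negations is at least
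$$|C|(1-\rho)\ge|C|-K\rho\ge|C|-1+\delta.$$
Thus the examples added in step 3 have excess at least $\Delta\delta$.

Every complete round either contributes $\Delta$ to $q_0$ or adds examples in step 3. Since $M+1\le\Delta\delta/8$, the total excess is at least $\frac38n\Delta\delta-2\Delta$. By Theorem 3.4 it is at most $3\varepsilon\Lambda n+F=\frac18n\Delta\delta+F$. Hence $n\Delta\le4(F+2\Delta)/\delta$, and
$$Q\le2\Delta(n+1)\le\frac{8(F+2\Delta)}\delta+2\Delta .$$
Between two hypotheses PRED is evaluated once and updated at most once. As $M\Lambda/\varepsilon=(M/\delta)^{O(1)}$, Theorem 3.1 follows. □

## 7 A lower bound for Helly number 3 (Proof of Theorem 3.2)

**LPN assumption** (cf. [BFKL93]). *Let $\eta=1/\log_2^2s$ and let $q$ be any polynomial. Let $A\in\mathbf F_2^{q(s)\times s}$ and $t\in\mathbf F_2^s$ be uniform, and let $e$ have independent Bernoulli$(\eta)$ entries. No probabilistic polynomial-time algorithm distinguishes $(A,At+e)$ from uniform with non-negligible advantage.*

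This implies that one-way functions exist, and hence pseudorandom generators of any polynomial stretch [HILL99]. Like Blum [Blu94], we reveal the keys of a pseudorandom tree [GGM86] from left to right. We add linear equations which let a noise-free learner recover keys early.

### 7.1 The classes

Let $s\ge3$, $J\ge1$, $b=s^J$, $m=\lceil\log_2b\rceil+1$ and $\lambda=3s$. Let $G:\mathbf F_2^s\to\mathbf F_2^{2sb}$ be a generator computable in time $\mathrm{poly}(b)$ and secure for every fixed $J$.

A matrix $A$ made of blocks $A_1,\dots,A_b\in\mathbf F_2^{m\times2s}$ is *good* if any $\lambda$ of the blocks together have rank $2s$. A uniform $A$ fails to be good with probability at most $b^\lambda2^{2s}2^{-m\lambda}\le2^{-s}$. Our family is indexed by the triples $(s,J,A)$ with $A$ good. Polynomial time thus means time polynomial in $b$.

Consider the ordered $b$-ary tree of depth $J$. A *key* $k\in\mathbf F_2^{2s}$ at an inner node generates a key and a *tag* for each child. The keys are the $b$ pieces of $G$ applied to the second half of $k$. The tag of child $i$ is $A_ik$. Recursively, $k$ generates keys and tags for all proper descendants.

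For a leaf $p$, let $\mathrm{Left}(p)$ consist of the left siblings of the nodes on the path to $p$. Their subtrees partition the leaves before $p$. A *point* consists of a leaf $p$, a key for each node in $\mathrm{Left}(p)$, and a tag for each non-root node on the path to $p$. We say that a point lies below a node if its leaf is in that node's subtree.

Let $x$ be a point at $p$, let $u\in\mathrm{Left}(p)$, and let $\beta\in\mathbf F_2^m$. The *slice* $S(x,u,\beta)$ contains one point for each leaf of the subtree of $u$. Its keys and tags outside this subtree are those of $x$. Its tag at $u$ is $\beta$. Its keys and tags strictly below $u$ are generated by the key that $x$ assigns to $u$.

The concepts are $\emptyset$ and the sets
$$\{x\}\cup\bigcup_{u\in U}S(x,u,\beta_u),\qquad U\subseteq\mathrm{Left}(p),$$
with arbitrary tags $\beta_u$. We call $x$ the *top* of this concept. A concept has at most one point at each leaf.

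**Proposition 7.1** *If $x\in T\in\mathcal T$, then the points of $T$ at leaves up to that of $x$ form a concept with top $x$.*

**Proof.** Let $x^*$ be the top of $T$. If $x\ne x^*$, then $x$ lies in a slice $S(x^*,w,\beta)$ of $T$. Let $p$ be the leaf of $x$ and $u\in\mathrm{Left}(p)$. If $u$ is outside the subtree of $w$, then $x$ and $x^*$ define the same slices at $u$. If $u$ is inside, then the points of $T$ below $u$ form $S(x,u,\beta')$, where $\beta'$ is the generated tag of $u$. □

So if a concept contains $x$ and an earlier point $x'$, it contains the whole unique slice of $x$ through $x'$. For a nonempty subset $P$ of a concept, let $\mathrm{cl}(P)$ consist of its rightmost point $x$ and the slices of $x$ through its other points. This is the smallest concept containing $P$.

**Proposition 7.2** $K(\mathcal T)\le3$.

**Proof.** Take a set of examples in which any three or fewer are consistent. If none is positive, $\emptyset$ satisfies them all. Otherwise let $x$ be a rightmost positive point. Every other positive point lies in a slice of $x$. Two of them below the same node of $\mathrm{Left}(p)$, where $p$ is the leaf of $x$, lie in the same slice, because they are consistent together with $x$. So $x$ and these slices form a concept. A negative point in this concept would conflict with $x$ and at most one other positive point. Hence the concept satisfies all the examples. □

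Since $\ln|\mathcal T|$ is polynomial in $b$, Theorem 2.2 now gives part 2 of Theorem 3.2.

### 7.2 Learning without noise

The learner stores a set $P$ of positive CEs and marks certain nodes as *abandoned*. It first proposes $\emptyset$ and stores the CE. Afterwards let $x$ be the rightmost point of $P$. An inner node on the path of $x$ is *ripe* if it is not abandoned and $P$ has points below at least $\lambda$ of its children.

- If no node is ripe, propose $\mathrm{cl}(P)$ and store the CE.
- Otherwise let $v$ be the highest ripe node. Read the tags $\beta_i$ of $\lambda$ of its children from $P$ and solve $A_ik=\beta_i$, taking $k=0$ if there is no solution. The hypothesis contains the points of $\mathrm{cl}(P)$ to the left of the subtree of $v$. At each leaf below $v$, it contains the point whose data strictly below $v$ are generated by $k$ and whose other data are those of $x$. If the CE is negative or lies below $v$, abandon $v$. Otherwise store the CE.

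The second hypothesis is a concept whose top is at the last leaf below $v$. All hypotheses can be described and evaluated in polynomial time. If noisy input makes a step impossible or causes the bound below to be exceeded, the learner proposes $\emptyset$ from then on.

Call a node *closed* if it is not on the path of the target's top. If the chosen node $v$ is closed, the target's data strictly below $v$ are generated by one key. As $A$ is good, this key is $k$. The hypothesis is then a subset of the target and agrees with it below $v$. So no closed node is abandoned, and there are at most $J$ abandonments.

Suppose $P$ has points below $\lambda$ children of a closed node $w$. We claim that no further point below $w$ is stored. If $x$ lies below $w$, then $w$ is ripe, so the chosen node is $w$ or an ancestor, and CEs below it are not stored. If $x$ does not lie below $w$, then $\mathrm{cl}(P)$ contains all target points below $w$. Each of them is in the hypothesis or below the chosen node. This proves the claim.

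No point is stored twice. Hence at most $\lambda^{J-1}$ points are stored below each of the at most $Jb$ left siblings along the path of the target's top. The number of CEs is at most
$$J+1+Jb\lambda^{J-1}\le3b^4 .$$
This proves part 1.

### 7.3 The adversary

Suppose that, for some $r>0$ and $c$, a learner learns every class of the family at rate $r$ in time $b^c$. Fix an integer $J>c$ and let $s\to\infty$.

**Adversary strategy:**

1. Draw $A$ and a root key uniformly, and generate all keys and tags. The target consists of the $b^J$ points carrying these data.
2. Form a noisy tag for each non-root node by flipping each bit of its tag independently with probability $\eta$.
3. Visit the leaves from left to right. At leaf $p$, let $x_p$ be the point with the true keys and the noisy tags. Obtain $x'_p$ from it by replacing the tag of $p$ with a fresh uniform string. Let $z_p$ be $(x_p,1)$ or $(x'_p,0)$ according to a fair coin. If the current hypothesis violates $z_p$, give it as a CE.

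When $A$ is not good, we enforce the learner's time limit by a clock.

The target violates $z_p$ with probability at most $Jm\eta+2^{-m}=o(1)$. So the number $Q'$ of noisy CEs has expectation $o(b^J)$. When $A$ is good, the total number $Q$ of CEs satisfies $Q\le b^c$ or $Q<Q'/r$. Therefore
$$\mathbf E[Q]=o(b^J). \tag{7.1}$$

**Proposition 7.3** $\mathbf E[Q]\ge(1/2-o(1))\,b^J$.

**Proof.** Choose a leaf $p$ uniformly, with path $v_0,\dots,v_J$. For $j<J$, let the *level $j$ data* be the noisy tags of all children of $v_j$ and the keys of all its children except $v_{j+1}$. From $A$, $p$ and these data we can simulate, in polynomial time, the whole interaction up to and including $z_p$.

In hybrid $j$, the data of levels less than $j$ and the key of $v_j$ are uniform and independent. The remaining data are generated from that key as before. Hybrid 0 is the real experiment.

To pass from hybrid $j$ to hybrid $j+1$, write the key of $v_j$ as $(t,t')$ and split the columns of $A$ accordingly into $(A'\mid A'')$. The noisy tags at level $j$ are $(A't+e)+A''t'$. Since $t$ and $e$ occur nowhere else, the LPN assumption lets us replace these tags by independent uniform strings. Now $t'$ occurs only in $G(t')$, which can also be replaced by a uniform string. Thus hybrids 0 and $J$ are computationally indistinguishable.

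In hybrid $J$, the noisy tag of $p$ is uniform and independent of $A$, the earlier examples, and the rest of $x_p$. So the label of $z_p$ is independent of its point and the current hypothesis taken together. The hypothesis therefore violates $z_p$ with probability $1/2$. In the real experiment this probability is $\mathbf E[Q]/b^J$. □

This contradicts (7.1) and proves part 3. □

## 8 Proof of Theorem 2.2

Let $\{z_1,\dots,z_K\}$ be a minimal conflict. Every proper hypothesis violates some $z_i$, so the adversary can answer forever from this set. After $Q$ answers, some $z_i$ has been used at most $Q/K$ times. By minimality some concept satisfies all the others, and we take it as the target. Hence $\mathrm{LC}(\mathcal T,r)=\infty$ for $r\ge1/K$.

Now let $r<1/K$ and $\alpha=(1-rK)/2$. Give each concept weight 1. Consider the examples violated by less than a fraction $1/K$ of the total weight. Any $K$ of them are consistent by the union bound, so some concept satisfies them all. Propose it, and multiply by $1-\alpha$ the weight of each concept that violates the CE. These concepts carry at least a fraction $1/K$ of the weight. Comparing the weight of the target with the total weight gives
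$$(1-\alpha)^{rQ}\le|\mathcal T|e^{-\alpha Q/K}.$$
Since $-\ln(1-\alpha)\le\alpha+\alpha^2$ and $rK=1-2\alpha$, this yields $\alpha^2Q/K\le\ln|\mathcal T|$. □

## 9 Conclusion

For every fixed noise rate, a class that tolerates it in principle also tolerates it with quasi-polynomial overhead over noise-free proper learning. Polynomial overhead suffices from rate $1/3$ upward and, under the LPN assumption, at no smaller positive rate.

We do not know the best power of $\log M$ in Theorem 3.1. Also, our constants grow like $K^{O(K)}$, so the theorem does not address classes such as high-dimensional halfspaces, whose tolerable noise rate tends to zero quickly.
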